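# Consistency of Learning-to-Defer with Advice from One Scaled Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning-to-Defer with advice, a policy chooses an expert together with the information that expert will see. Montreuil et al. (2026) prove an $\mathcal H$-consistency bound for their augmented surrogate, for every comp-sum parameter $\tau\ge0$. They reduce it to a multiclass theorem of Mao et al. (2023a), which carries the analytic work. We give a short proof that uses neither the reduction nor that theorem. As in earlier work, we move softmax mass from the predicted action to the best one. We make the amount a fixed fraction of one of their two probabilities, instead of optimizing it. The resulting inequality is linear in the weights and can be averaged over inputs directly. Concavity of $\tanh$ then gives the stated constants. The same inequality also recovers the sharper, non-polynomial transfer function.

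## 1. Introduction

A deferral system pays the cost of the action it executes, but it is trained on a smooth substitute for that cost. In standard Learning-to-Defer, the action is the choice of who predicts (Madras et al., 2018; Mozannar & Sontag, 2020). In the setting of Montreuil et al. (2026), it is an expert–advice pair. Their main result, Theorem 8, bounds the excess cost of a policy by the excess risk of a weighted comp-sum surrogate over these pairs.

The existing proof has two layers. The outer layer absorbs the weights into a new distribution and translates the risks and minimizability gaps. The inner layer is the comp-sum theorem of Mao et al. (2023a). It solves nested optimization problems, applies Jensen's inequality to the resulting function, and bounds that function by a Taylor expansion. Can the final inequality be reached without solving those problems?

It can, because the derivative of a comp-sum loss is a power of the softmax probability. If mass is moved at a scale lying between the two probabilities involved, the scale factors out and the scores disappear from the estimate.

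**Contributions.**

- We prove a pointwise regret inequality that is linear in the true regret and the total weight (Section 4.1, Lemma 2).
- We deduce the full consistency theorem, for all $\tau\ge0$ and with the original constants, using only one-variable calculus and linearity of expectation (Section 4.2, Theorem 4, Corollary 5).
- As a supplement, we shorten the proof that separated surrogates are inconsistent (Section 4.3, Theorem 6).

## 2. Related Work

Surrogate excess-risk bounds were developed by Bartlett et al. (2006), among others, and their hypothesis-dependent form by Awasthi et al. (2022). Ávila Pires & Szepesvári (2016) give conditions under which a multiclass calibration problem reduces to a binary one.

The closest work is Mao et al. (2023a). The transfer functions below are theirs, as is the idea of moving mass between the predicted and optimal labels while fixing the softmax normalization. Mao et al. (2024) use the optimized transfer for abstention. Mao et al. (2023c) and Mohri & Zhong (2026) use related comparators for cost-sensitive losses, with uniform cost bounds in place of the expected total weight. A variational characterization for general comp-sum losses is proved by Mao et al. (2023b); see also Zhong (2025). That route requires first establishing the characterization and then evaluating it.

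For $\tau=1$ alone, Pinsker's inequality gives a short classical argument. Cortes et al. (2025) use Gibbs distributions and Pinsker-type inequalities for logit-adjusted losses in the range corresponding to $1\le\tau<2$.

The bounds in this paper are therefore known. Our contribution is the proof: the scaled transfer, its use with one common step size at every input, and the estimate in Lemma 3. Averaging an affine lower bound in place of invoking Jensen's inequality is a standard device.

## 3. Preliminaries

**Deferral with advice.** Let $(X,A,Y)$ denote the input, advice and label. The action set $\Pi=[J]\times\{0,\dots,K\}$ consists of $n$ expert–advice pairs. Action $i$ has a measurable cost $c_i(X,A,Y)\in[0,C]$. A measurable score function $s:\mathcal X\to\mathbb R^\Pi$ selects $\pi(x)\in\arg\max_i s_i(x)$, with smallest-index tie-breaking. Its true loss is $\ell(s)=c_{\pi(X)}(X,A,Y)$.

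**The augmented surrogate.** Fix $\tau\ge0$ and put $\alpha:=2-\tau$. Let $p(x)$ be the softmax of $s(x)$. It lies in the set $\mathcal P$ of strictly positive probability vectors, and $\pi(x)$ maximizes it. The comp-sum loss of action $i$ is $\varphi(p_i(x))$, where

$$
\varphi(q):=\int_q^1 v^{-\alpha}\,dv=
\begin{cases}(1-q^{\tau-1})/(\tau-1),&\tau\ne1,\\ -\log q,&\tau=1.\end{cases}
$$

The augmented surrogate is $\Phi(s):=\sum_i(\max_{i'}c_{i'}-c_i)\,\varphi(p_i(X))$. We write

$$
w_i(x):=\mathbb E\big[\max_{i'}c_{i'}-c_i\mid X=x\big]\in[0,C],\qquad W:=\mathbb E\|w(X)\|_1 .
$$

**$\mathcal H$-consistency.** The hypotheses on the score class are those of Mao et al. (2023a).

**Definition 1** (Symmetric and complete class). *A class $\mathcal H$ is symmetric if there is a family $\mathcal F$ of real functions such that $\{s(x):s\in\mathcal H\}=\{f(x):f\in\mathcal F\}^\Pi$ for every $x$. It is complete if $\{s_i(x):s\in\mathcal H\}=\mathbb R$ for every $x$ and $i$.*

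For $L\in\{\ell,\Phi\}$, let $\mathcal E_L(s)$ be the risk, $\mathcal E_L^*$ its infimum over $\mathcal H$, and $\mathcal C_L(s,x)$ the conditional risk. The minimizability gap is $\mathcal U_L:=\mathcal E_L^*-\mathbb E\inf_{s'\in\mathcal H}\mathcal C_L(s',X)$. The quantities to be compared are

$$
\Delta_L:=\mathcal E_L(s)-\mathcal E_L^*+\mathcal U_L
=\mathbb E\Big[\mathcal C_L(s,X)-\inf_{s'\in\mathcal H}\mathcal C_L(s',X)\Big].
$$

The last expression also serves as the definition when the risks are infinite.

Under Definition 1, every score vector is available at each $x$, and hence so is every action and every $p\in\mathcal P$. The conditional cost of action $i$ is $\mathbb E[\max_{i'}c_{i'}\mid X=x]-w_i(x)$. Therefore

$$
\Delta_\ell=\mathbb E\,\delta,\qquad \Delta_\Phi=\mathbb E\,R,\tag{1}
$$

where, suppressing the input,

$$
\delta:=\max_i w_i-w_\pi,\qquad
R:=\sum_i w_i\varphi(p_i)-\inf_{p'\in\mathcal P}\sum_i w_i\varphi(p'_i)\ \ge0 .
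$$

The infimum lies in $[0,nC\varphi(1/n)]$. It is measurable in $x$ because rational $p'$ suffice.

## 4. Consistency Analysis

### 4.1. The Scaled Transfer

For $\tau<2$, set

$$
\lambda:=\begin{cases}2^{1-\tau},&0\le\tau<1,\\ n^{1-\tau},&1\le\tau<2,\end{cases}
\qquad \kappa:=\max\{1,\alpha\}.
$$

A wrong prediction has less weight than the best action, but at least as much probability. Moving some of that probability gives the following bound.

**Lemma 2** (Scaled transfer). *Fix an input and let $\sigma:=\|w\|_1$. If $\tau\ge2$, then*

$$
R\ge\frac{\delta}{(\tau-1)n^{\tau-1}}.\tag{2}
$$

*If $\tau<2$, then for every $t\in[0,1)$,*

$$
R\ge\frac\lambda2\int_0^t\left[\frac{\sigma+\delta}{(1+u)^\alpha}-\frac{\sigma-\delta}{(1-u)^\alpha}\right]du.\tag{3}
$$

The proof is in Appendix A.1. Both right-hand sides are linear in $(\sigma,\delta)$, so taking expectations replaces this pair by $(W,\Delta_\ell)$. It remains to bound the normalized integrand

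$$
g_\beta(u):=\frac12\left[\frac{1+\beta}{(1+u)^\alpha}-\frac{1-\beta}{(1-u)^\alpha}\right],\qquad\beta\in[0,1].
$$

**Lemma 3** (Linear lower bound). *If $\tau<2$ and $0\le u<\beta/\kappa$, then $g_\beta(u)\ge\beta-\kappa u$.*

The proof is in Appendix A.2. The triangle under this line has area $\beta^2/(2\kappa)$, which accounts for the square-root rate.

### 4.2. The Augmented Surrogate Is Consistent

The next statement is Theorem 8 of Montreuil et al. (2026), with the transfer function of their equation (31).

**Theorem 4** ($\mathcal H$-consistency of the augmented surrogate). *Let $\mathcal H$ be symmetric and complete, let $\tau\ge0$, and let $s\in\mathcal H$. If $W=0$, then $\Delta_\ell=0$. Otherwise,*

$$
\Delta_\ell\le W\,\Gamma_\tau\!\left(\frac{\Delta_\Phi}{W}\right),\qquad
\Gamma_\tau(u):=\begin{cases}
\sqrt{2^\tau(2-\tau)\,u},&0\le\tau<1,\\
\sqrt{2n^{\tau-1}u},&1\le\tau<2,\\
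(\tau-1)n^{\tau-1}u,&\tau\ge2.
\end{cases}
$$

The proof is in Appendix A.3. Since $\Gamma_\tau(u)\to0$ as $u\to0$, Bayes consistency follows when the minimizability gaps vanish and the best-in-class true risk is the Bayes risk.

For $\tau<2$, Mao et al. (2023a) also give a sharper transfer function, of which $\Gamma_\tau$ is an upper bound. A different value of $t$ in (3) recovers it.

**Corollary 5** (Non-polynomial transfer function). *For $\tau<2$ and $\beta\in[0,1]$, let $\mu:=\frac12\big[(1+\beta)^{1/\alpha}+(1-\beta)^{1/\alpha}\big]$ and, with $0\log0=0$,*

$$
\mathcal T_\tau(\beta):=\begin{cases}
\lambda\,(\mu^\alpha-1)/(\tau-1),&\tau\ne1,\\
\frac{1+\beta}2\log(1+\beta)+\frac{1-\beta}2\log(1-\beta),&\tau=1.
\end{cases}
$$

*Then $\mathcal T_\tau$ is convex and strictly increasing. Theorem 4 holds with $\Gamma_\tau$ replaced by $\mathcal T_\tau^{-1}$, extended by the value $1$ beyond $\mathcal T_\tau(1)$.*

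The proof is in Appendix A.4. Theorem 4 does not depend on it.

**What the argument removes.** The table compares our proof with that of Montreuil et al. (2026), including the theorem it invokes.

| Step in the existing proof | Replacement |
|---|---|
| Mismatch decomposition, reweighted distribution, translation of gaps | Identity (1) |
| Solving for the optimal transfer | A fixed fraction $t$ of one probability |
| Minimizing the optimized gain over scores | Monotonicity of $v^{-\alpha}$ |
| Minimizing over label probabilities | $(1+u)^{-\alpha}\le(1-u)^{-\alpha}$ |
| Convexity of $\mathcal T_\tau$ and Jensen's inequality | Linearity of expectation |
| Taylor estimates of $\mathcal T_\tau$ | $\tanh(\alpha z)\le\kappa\tanh z$ |

**Dependence on the number of actions.** The proof of (3) needs only that $\sigma\ge0$ bounds the sum of the weights of any two distinct actions. We may thus take $\sigma=2C$ and replace $W$ by $2C$. For $\tau\le1$ the bound is then independent of $n$, and at $\tau=1$ it reads $\Delta_\ell\le2\sqrt{C\Delta_\Phi}$. Bounds of this form are known for weights $C-c_i$ (Mao et al., 2023c; see also the later arXiv revision of Montreuil et al., 2026).

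### 4.3. The Separated Surrogate Is Inconsistent

Theorem 6 of Montreuil et al. (2026) concerns two experts and one advice source. A router score $r$ selects expert 2 when $r\ge0$, and $t_1,t_2$ are query scores. The pointwise surrogate is

$$
\sum_{j=1}^2\Psi_j(r)\,f(t_j;c_{j,0},c_{j,1}),\qquad f(t;u,v):=\nu(u)h_0(t)+\nu(v)h_1(t).\tag{4}
$$

Here $h_0,h_1$ are positive; in their notation, $h_k=G\cdot(\Phi_k\circ U)$. We use only the following consequences of their regularity conditions:

- The map $\nu:[0,C]\to[0,\infty)$ is continuous and strictly increasing.
- For $u,v\in(0,C]$, the function $f(\cdot\,;u,v)$ has a unique minimizer.
- The $\Psi_j$ are positive and differentiable, $\Psi_2'>0$, and $\rho:=-\Psi_1'/\Psi_2'$ is a decreasing bijection $\mathbb R\to(0,\infty)$ with $\rho(0)=1$.

**Theorem 6** (Inconsistency of separated surrogates). *For all $b\in(0,C)$ and $\varepsilon\in(0,C-b)$, there is $\eta\in(0,b)$ with the following property. For the cost rows $(b-\eta,C)$ and $(b,b+\varepsilon)$, expert 1 is Bayes-optimal, but the unique minimizer of (4) selects expert 2.*

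The proof is in Appendix A.5. The counterexample and the outline are those of the original. Two direct comparisons replace Danskin's theorem and the assumed continuity of the minimizer.

## 5. Conclusion

The consistency bound for the augmented surrogate follows from comparing the softmax vector with one explicit competitor. Homogeneity removes the scores, linearity handles the expectation, and the area of a triangle gives the constant. The expert–advice structure of $\Pi$ is never used, so the proof applies to any finite cost-sensitive problem with bounded costs. With zero–one costs, it proves the multiclass comp-sum theorem itself.

## Appendix

## A. Proofs

### A.1. Proof of Lemma 2

**Proof.** If $\delta=0$, the right-hand sides of (2) and (3) are nonpositive and there is nothing to prove. Otherwise, let $\star\ne\pi$ maximize $w$, so that $\delta=w_\star-w_\pi$. Since $\pi$ maximizes $p$, we have $p_\star\le p_\pi$, $p_\star\le1/2$ and $p_\pi\ge1/n$.

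Moving mass $m\in[0,p_\pi)$ from $\pi$ to $\star$ keeps the vector in $\mathcal P$. The resulting decrease in conditional surrogate risk is at most $R$, so

$$
R\ge\int_0^m\big[w_\star(p_\star+v)^{-\alpha}-w_\pi(p_\pi-v)^{-\alpha}\big]\,dv.\tag{5}
$$

*Case $\tau\ge2$.* Here $-\alpha\ge0$, so $(p_\star+v)^{-\alpha}\ge v^{-\alpha}$. Letting $m\uparrow p_\pi$ in (5) gives $R\ge\delta\,p_\pi^{\tau-1}/(\tau-1)$, which implies (2).

*Case $\tau<2$.* Choose the scale $\theta:=p_\star$ if $\tau<1$, and $\theta:=p_\pi$ otherwise. In both cases $\theta^{\tau-1}\ge\lambda$ and $p_\star\le\theta\le p_\pi$. Hence, for $0\le u<1$,

$$
p_\star+\theta u\le\theta(1+u),\qquad p_\pi-\theta u\ge\theta(1-u).
$$

Take $m=\theta t$ in (5) and substitute $v=\theta u$. Since $R\ge0$ and $\alpha>0$,

$$
\frac R\lambda\ \ge\ \frac R{\theta^{\tau-1}}\ \ge\ \int_0^t\left[\frac{w_\star}{(1+u)^\alpha}-\frac{w_\pi}{(1-u)^\alpha}\right]du .
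$$

Adding $(\sigma-w_\star-w_\pi)/2\ge0$ to both numerators can only lower the integrand. The numerators become $(\sigma+\delta)/2$ and $(\sigma-\delta)/2$, which gives (3). ∎

### A.2. Proof of Lemma 3

**Proof.** Write $u=\tanh z$ with $z\ge0$, so that $1\pm u=e^{\pm z}/\cosh z$. Then

$$
g_\beta(u)=(\cosh z)^\alpha\,\cosh(\alpha z)\,\big(\beta-\tanh(\alpha z)\big).
$$

On $[0,\infty)$, $\tanh$ is increasing and concave, and it vanishes at $0$. Thus $\tanh(\alpha z)\le\tanh(\kappa z)\le\kappa u$. The last factor is therefore at least $\beta-\kappa u>0$, and the first two are at least $1$. ∎

### A.3. Proof of Theorem 4

**Proof.** Since $0\le\delta\le\sigma$, identity (1) gives $0\le\Delta_\ell\le W$. We may assume $\Delta_\ell>0$ and put $\beta:=\Delta_\ell/W\in(0,1]$.

For $\tau\ge2$, the claim is the expectation of (2). For $\tau<2$, the expectation of (3) is

$$
\frac{\Delta_\Phi}W\ge\lambda\int_0^t g_\beta(u)\,du\qquad\text{for every }t\in[0,1).\tag{6}
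$$

Apply Lemma 3 and let $t\uparrow\beta/\kappa$ to obtain $\Delta_\Phi/W\ge\lambda\beta^2/(2\kappa)$. The constant $2\kappa/\lambda$ equals $2^\tau(2-\tau)$ for $\tau<1$, and $2n^{\tau-1}$ for $1\le\tau<2$. Hence $\beta\le\Gamma_\tau(\Delta_\Phi/W)$. ∎

### A.4. Proof of Corollary 5

**Proof.** We maximize the right-hand side of (6). For $\beta<1$, define $t\in[0,1)$ by $1\pm t=(1\pm\beta)^{1/\alpha}/\mu$. The two equations agree by the definition of $\mu$. The function $g_\beta$ is decreasing and vanishes at $t$, so this $t$ maximizes the integral. For $\tau\ne1$,

$$
\int_0^t g_\beta(u)\,du
=\frac{\frac{1+\beta}2(1+t)^{1-\alpha}+\frac{1-\beta}2(1-t)^{1-\alpha}-1}{1-\alpha}
=\frac{\mu^\alpha-1}{\tau-1}.
$$

For $\tau=1$, we have $t=\beta$ and the integral is $\mathcal T_1(\beta)$. For $\beta=1$, the supremum is $\int_0^1(1+u)^{-\alpha}du=\mathcal T_\tau(1)/\lambda$. In all cases,

$$
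\mathcal T_\tau(\beta)=\lambda\sup_{0\le t<1}\int_0^t g_\beta(u)\,du .
$$

The continuous function $\mathcal T_\tau$ is thus a supremum of affine functions of $\beta$, and so is convex. It vanishes at $0$ and is positive elsewhere by Lemma 3, so it is strictly increasing. Finally, (6) gives $\mathcal T_\tau(\Delta_\ell/W)\le\Delta_\Phi/W$, which also holds trivially when $\Delta_\ell=0$. Inverting proves the claim. ∎

### A.5. Proof of Theorem 6

**Proof.** Let $F(u,v):=\min_t f(t;u,v)$, which is positive on $(0,C]^2$. If $t^*$ minimizes $f(\cdot\,;b,C)$, then

$$
F(b,C)=f(t^*;b,C)>f(t^*;b,b+\varepsilon)\ge F(b,b+\varepsilon)=:Q.
$$

Termwise comparison gives $f(t;b-\eta,C)\ge\frac{\nu(b-\eta)}{\nu(b)}f(t;b,C)$ for every $t$. By continuity of $\nu$, for small $\eta>0$,

$$
P:=F(b-\eta,C)\ge\frac{\nu(b-\eta)}{\nu(b)}F(b,C)>Q.
$$

Since the $\Psi_j$ are positive, the optimal query scores in (4) are unique and independent of $r$. They leave the objective $P\Psi_1(r)+Q\Psi_2(r)$. Its derivative $\Psi_2'(r)\big(Q-P\rho(r)\big)$ changes sign exactly once, from negative to positive, at $r=\rho^{-1}(Q/P)>0$. The unique minimizer therefore selects expert 2, although the smallest cost, $b-\eta$, belongs to expert 1. ∎
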